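# A SHORT CONVERGENCE PROOF FOR THE PROX-DUAL REGULARIZATION ALGORITHM FOR CONVEX GENERALIZED FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Haffari and Roubi introduced an inexact proximal algorithm for the dual of a convex generalized fractional program. For a compact underlying set, under Slater's condition and with errors whose square roots are summable, they proved that the dual values converge to the optimal value and that the dual iterates converge to a dual solution. We give a short proof of this theorem under the same hypotheses. It rests on a single inequality, obtained by testing each auxiliary problem at one point of the segment joining the new iterate to a solution. The proof also shows that the gaps in value are summable, and hence are $o(1/k)$. Under a quadratic growth condition, and for errors that are negligible compared with the gaps, we obtain linear convergence of the values for every regularization parameter.

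*Mathematics Subject Classification.* Primary: 90C32; Secondary: 49N15, 49M29.

*Key words and phrases.* Generalized fractional programming, dual algorithms, inexact proximal point method, Lyapunov function.

## 1. Introduction

This paper concerns the generalized fractional program

$$
(P)\qquad \lambda_*=\inf_{x\in X}\ \max_{i\in I}\ \frac{f_i(x)}{g_i(x)},
$$

in which $I=\{1,\dots,m\}$, the set $X\subset\mathbb R^n$ is nonempty, the functions are continuous and the denominators are positive.

Dinkelbach's method [5] for one ratio was extended to several ratios by Crouzeix, Ferland and Schaible [4]. Gugat [8] added a proximal term to the auxiliary problems, and Roubi [14] studied this regularization with approximate minimizers. For convex programs, Barros, Frenk, Schaible and Zhang [2] constructed a dual problem and a Dinkelbach-type algorithm that solves it.

El Haffari and Roubi combined the dual and proximal approaches in [6] and [7]. In [6], convergence of the whole dual sequence is obtained for exact steps. The main theorem of [7], Theorem 4.6, establishes it for inexact steps with errors $\eta_k$ satisfying $\sum_k\sqrt{\eta_k}<\infty$. Its proof has two stages. The first compares each iterate with the exact solution of its auxiliary problem, and obtains boundedness from an auxiliary series and a lemma on perturbed recursions. The second shows that cluster points are optimal. It uses the vanishing of the steps, the semicontinuity of the regularized value function and a characterization of the zeros of that function.

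Our purpose is to replace both stages by one inequality. Let $w_k$ be the dual iterate, $e_k$ its gap in value, $w_*$ a dual solution and $\alpha$ the regularization parameter. Let $\delta$ and $\Delta$ be lower and upper bounds for the denominators. Under the hypotheses of [7], recalled in Section 2, we show that

$$
E_k=1+\alpha\|w_k-w_*\|^2+\Delta e_k
\qquad\text{satisfies}\qquad
(1-t)E_{k+1}+\delta e_k\le E_k
$$

whenever $k\ge1$, $0<t<1$ and $\eta_k\le t^2$. This gives at once the convergence of the values and of the distances to each solution. The exact proximal points do not enter the argument, and no limit is taken in the auxiliary problems. The only result we quote is the Kuhn–Tucker theorem, which supplies a dual solution.

The ingredients have known origins. The closest argument we know is that of Boţ and Csetnek [3, Theorem 7], who telescope squared distances together with the Dinkelbach parameters for an exact proximal-gradient method with one ratio. Testing at a convex combination is a standard way to derive the variational inequality of a proximal step; see [1, Chapter 4]. A similar trade-off between a factor $1-t$ and an error $\eta/t$ appears in the analysis of inexact proximal steps in [10]. Rescaling a recursion by a product is the device of Robbins and Siegmund [12], and the final step of our proof is Opial's argument [11]. Our contribution is the inequality above and the resulting proof of the theorem of [7].

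## 2. Preliminaries

We keep the hypotheses of [2] and [7] throughout. The feasible set is $X=\{x\in S\mid h(x)\le0\}$, where $S\subset\mathbb R^n$ is compact and convex and $h:\mathbb R^n\to\mathbb R^r$ has convex components. The functions $f_i,g_i$ are continuous on $S$, and one of the following holds:

**(C1)** on $S$, each $f_i$ is convex and each $g_i$ is concave and positive, and $f_i\ge0$ on $X$;

**(C2)** on $S$, each $f_i$ is convex and each $g_i$ is affine and positive.

We also assume Slater's condition:

**(C3)** some $x^0\in X\cap\operatorname{ri}S$ satisfies $h_j(x^0)<0$ for every nonaffine $h_j$.

Write $f=(f_1,\dots,f_m)^\top$ and $g=(g_1,\dots,g_m)^\top$, and set

$$
\Gamma=\Big\{(y,z)\in\mathbb R^m_+\times\mathbb R^r_+\ \Big|\ \sum_{i}y_i=1\Big\},\qquad
\delta=\min_{x\in S,\,i\in I}g_i(x)>0,\qquad
\Delta=\max_{x\in S,\,i\in I}g_i(x).
$$

For $w=(y,z)\in\Gamma$ and $\lambda\in\mathbb R$, define

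$$
R(x,w)=\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)},\qquad d(w)=\min_{x\in S}R(x,w),
$$

$$
G(\lambda,w)=\min_{x\in S}\big\{y^\top(f(x)-\lambda g(x))+z^\top h(x)\big\}.
$$

As a minimum of linear functions, $G(\lambda,\cdot)$ is concave. The dual problem is

$$
(Q)\qquad \sup_{w\in\Gamma}d(w),
$$

and $\Gamma^*$ denotes its solution set.

The two facts below are known: the first is the usual estimate behind Dinkelbach-type methods, and the second is the duality theorem of [2]. We include their proofs for completeness.

**Lemma 2.1.** *For all $\lambda\in\mathbb R$ and $w\in\Gamma$ there is $\theta\in[\delta,\Delta]$ such that*

$$
G(\lambda,w)=\theta\,(d(w)-\lambda).
$$

*Proof.* The expression minimized in $G(\lambda,w)$ equals $y^\top g(x)\,(R(x,w)-\lambda)$. If $x'$ attains $G(\lambda,w)$ and $x''$ attains $d(w)$, then

$$
y^\top g(x')\,(d(w)-\lambda)\le G(\lambda,w)\le y^\top g(x'')\,(d(w)-\lambda).
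$$

Both $y^\top g(x')$ and $y^\top g(x'')$ lie in $[\delta,\Delta]$. $\square$

We use the Kuhn–Tucker theorem in the following form [13, Theorem 28.2]. Let $\varphi_0,\dots,\varphi_p$ be finite convex functions on a convex set $C\subset\mathbb R^q$. Suppose that the infimum $v$ of $\varphi_0$ on $C$, subject to $\varphi_1,\dots,\varphi_p\le0$, is finite, and that some feasible point of $\operatorname{ri}C$ satisfies the nonaffine constraints strictly. Then there are $\mu_1,\dots,\mu_p\ge0$ such that $\varphi_0+\sum_l\mu_l\varphi_l\ge v$ on $C$.

**Proposition 1.** *The problem $(Q)$ has a solution, and its optimal value is $\lambda_*$.*

*Proof.* By compactness, $(P)$ has a solution $x_*$. Since $f(x_*)\le\lambda_*g(x_*)$ and $h(x_*)\le0$, we have $d(w)\le R(x_*,w)\le\lambda_*$ for all $w\in\Gamma$.

Next, minimize $s$ over $(x,s)\in S\times\mathbb R$ subject to

$$
f_i(x)-\lambda_*g_i(x)-s\le0\quad(i\in I),\qquad h(x)\le0 .
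$$

This program is convex, because either $\lambda_*\ge0$ and the $g_i$ are concave, or the $g_i$ are affine. Its value is $0$ by the definition of $\lambda_*$. For large $s$, the point $(x^0,s)$ meets the requirement of the Kuhn–Tucker theorem. Hence there is $w=(y,z)\ge0$ with

$$
\Big(1-\sum_iy_i\Big)s+y^\top(f(x)-\lambda_*g(x))+z^\top h(x)\ge0\qquad\text{for all }x\in S,\ s\in\mathbb R .
$$

As $s$ is arbitrary, $\sum_iy_i=1$. Thus $w\in\Gamma$ and $d(w)\ge\lambda_*$. $\square$

By Lemma 2.1 and Proposition 1, $\Gamma^*$ is also the set of maximizers of $G(\lambda_*,\cdot)$ on $\Gamma$.

## 3. The regularized dual algorithm

The following is Algorithm 3.1 of [7], written with $w_k=(y_k,z_k)$.

**Algorithm 3.1.** Fix $\alpha>0$ and numbers $\eta_k\ge0$ with $\sum_k\sqrt{\eta_k}<\infty$.

1. Pick $w_0\in\Gamma$. Put $d_0=0$ under (C1), and $d_0=d(w_0)$ otherwise. Set $k=0$.
2. With $F_k(w)=G(d_k,w)-\alpha\|w-w_k\|^2$, find $w_{k+1}\in\Gamma$ such that
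$$
F_k(w_{k+1})\ge\max\Big\{0,\ \sup_{w\in\Gamma}F_k(w)-\eta_k\Big\}.
$$
3. Put $d_{k+1}=d(w_{k+1})$, increase $k$ by one and return to Step 2.

**Remark 1.** The function $F_k$ is continuous and tends to $-\infty$ at infinity, so it has a maximizer on $\Gamma$. If $d_k=d(w_k)$, then $F_k(w_k)=0$ by Lemma 2.1, and this maximizer is admissible in Step 2. With the special choice $d_0=0$, the first step requires $\max_\Gamma F_0\ge0$, which holds for instance if $d(w_0)\ge0$. Our results apply to every sequence generated by the algorithm. They use only the indices $k\ge1$, so the initialization plays no further role.

For $k\ge1$ put $e_k=\lambda_*-d_k$, which is nonnegative by Proposition 1.

**Lemma 3.1.** *For all $k\ge1$ and $w_*\in\Gamma^*$,*

$$
0\le F_k(w_{k+1})\le\Delta(e_k-e_{k+1})\qquad\text{and}\qquad G(d_k,w_*)\ge\delta e_k. \tag{1}
$$

*Proof.* Step 2 and Lemma 2.1 give $0\le F_k(w_{k+1})\le G(d_k,w_{k+1})=\theta(e_k-e_{k+1})$ with $0<\theta\le\Delta$. This proves the first assertion. The second is Lemma 2.1 with $d(w_*)=\lambda_*$. $\square$

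## 4. Convergence and rate of convergence of Algorithm 3.1

We first prove the inequality announced in the introduction.

**Lemma 4.1.** *Let $w_*\in\Gamma^*$ and $E_k=1+\alpha\|w_k-w_*\|^2+\Delta e_k$. If $k\ge1$, $0<t<1$ and $\eta_k\le t^2$, then*

$$
(1-t)E_{k+1}+\delta e_k\le E_k. \tag{2}
$$

*Proof.* Apply Step 2 at the point $u=(1-t)w_{k+1}+tw_*\in\Gamma$. The concavity of $G(d_k,\cdot)$ and the identity $\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2$ give

$$
F_k(w_{k+1})+t^2\ \ge\ F_k(u)\ \ge\ (1-t)F_k(w_{k+1})+tF_k(w_*)+\alpha t(1-t)\|w_{k+1}-w_*\|^2 .
$$

Subtract $(1-t)F_k(w_{k+1})$, divide by $t$ and use (1):

$$
\Delta(e_k-e_{k+1})+t\ \ge\ \delta e_k-\alpha\|w_k-w_*\|^2+\alpha(1-t)\|w_{k+1}-w_*\|^2 .
$$

This rearranges to $E_k\ge(1-t)E_{k+1}+\delta e_k+t\Delta e_{k+1}$, and the last term is nonnegative. $\square$

The next statement is Theorem 4.6 of [7], with the summability of the gaps added.

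**Theorem 4.2.** *Assume (C1) or (C2), and (C3), and let $\{w_k\}$ be generated by Algorithm 3.1. Then $\{d(w_k)\}$ converges to $\lambda_*$, and $\{w_k\}$ converges to a solution of $(Q)$. Moreover, $\sum_k(\lambda_*-d(w_k))<\infty$.*

*Proof.* Let $t_k=\sqrt{\eta_k}+2^{-k}$, and choose $N\ge1$ with $\sum_{k\ge N}t_k\le\frac12$. The products $p_k=\prod_{N\le j<k}(1-t_j)$ decrease to a limit that is at least $1-\sum_{j\ge N}t_j\ge\frac12$. For any $w_*\in\Gamma^*$, multiplying (2) with $t=t_k$ by $p_k$ yields

$$
p_{k+1}E_{k+1}+\tfrac{\delta}{2}\,e_k\le p_kE_k\qquad(k\ge N).
$$

Hence $\sum_ke_k<\infty$, and the positive nonincreasing sequence $\{p_kE_k\}$ converges. It follows that $e_k\to0$ and that $\{E_k\}$ converges. Therefore

$$
\lim_{k\to\infty}\|w_k-w_*\|\ \text{ exists and is finite for every }w_*\in\Gamma^*. \tag{3}
$$

Since $\Gamma^*$ is nonempty, $\{w_k\}$ is bounded, and a subsequence converges to some $\bar w\in\Gamma$. Along it, the inequality $R(x,w_k)\ge d_k$ gives $R(x,\bar w)\ge\lambda_*$ for every $x\in S$. Thus $\bar w\in\Gamma^*$. For $w_*=\bar w$ the limit in (3) must be $0$, so $w_k\to\bar w$. $\square$

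**Remark 2.** The gaps are summable, and they are nonincreasing by (1). Hence $\frac k2\,e_k\le\sum_{j\ge k/2}e_j\to0$, that is, $\lambda_*-d_k=o(1/k)$. This is the order found by Güler [9] for the exact proximal point algorithm in convex minimization.

We turn to the linear rate, under the growth condition used in [7]:

**(H)** there are $\rho,K>0$ such that $-G(\lambda_*,w)\ge K\operatorname{dist}(w,\Gamma^*)^2$ for all $w\in\Gamma$ with $\operatorname{dist}(w,\Gamma^*)\le\rho$.

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.2, assume (H). Suppose that $e_k>0$ for all $k\ge1$ and that $\eta_k/e_k\to0$. Then, for every $\alpha>0$,*

$$
\limsup_{k\to\infty}\frac{\lambda_*-d_{k+1}}{\lambda_*-d_k}\ \le\ \min_{0\le t\le1}\Big\{1-t\,\frac{\delta}{\Delta}+t^2\,\frac{\alpha}{K}\Big\}\ <\ 1 .
$$

*Proof.* The set $\Gamma^*=\{w\in\Gamma\mid R(x,w)\ge\lambda_*\text{ for all }x\in S\}$ is closed. Let $\tilde w_k$ be a point of $\Gamma^*$ nearest to $w_k$. For large $k$, Theorem 4.2, (H) and Lemma 2.1 give

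$$
K\|w_k-\tilde w_k\|^2\le-G(\lambda_*,w_k)\le\Delta e_k .
$$

Fix $t\in[0,1]$ and apply Step 2 at $u=(1-t)w_k+t\tilde w_k$. By (1), the concavity of $G(d_k,\cdot)$ and the equality $G(d_k,w_k)=0$,

$$
\Delta(e_k-e_{k+1})+\eta_k\ \ge\ F_k(u)\ \ge\ t\delta e_k-\alpha t^2\|w_k-\tilde w_k\|^2\ \ge\ \Big(t\delta-t^2\,\frac{\alpha\Delta}{K}\Big)e_k .
$$

Divide by $\Delta e_k$ and let $k\to\infty$ to obtain the first inequality. The expression in braces is less than $1$ for small $t>0$. $\square$

**Remark 3.** The choice $t=1$ gives $1-\delta/\Delta+\alpha/K$, the estimate reached in the proof of [7, Theorem 4.7]. That estimate is less than $1$ only for $\alpha<\delta K/\Delta$, a restriction that Theorem 4.3 removes.

For small $\alpha$, a bound of the form $1-\delta/(\Delta+\alpha/K')$ also follows, with a reduced constant $K'$ in (H). Indeed, (H) holds with $K'=\min\{K,\delta K/(2\Delta^2)\}$. If $\alpha\le\delta K/(2\Delta)$, then $\Delta(\Delta K'+\alpha)\le\delta K$, which is equivalent to $1-\delta/\Delta+\alpha/K\le1-\delta/(\Delta+\alpha/K')$.
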